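# How Many Zero-Samples Does Facet Counting Need When the Nonnegative Sources Are Quantized?

Claude

*Autonomous unpublished manuscript*

**Abstract**—The convex geometry (CG) method of Yang, Xiang, Rong and Xie separates $n$ nonnegative sources by selecting the $n$ facets of the data hull that cover the most samples. It assumes that no spurious facet covers as many. Quantized sources lie on a lattice, where crowded hyperplanes abound, so we ask how crowded a spurious facet can be. In our model the $N$ samples have entries in $\{0,\dots,L\}$ that are independent given an arbitrary latent variable, and adjacent levels have probabilities within a fixed factor. This includes arbitrarily correlated digital signals with clipped geometric noise. With $h=\log(2N/n)$, we prove that with high probability as $n\to\infty$ no spurious facet covers more than $\max\{n+O(h^2),\,O(h^2\log(nL))\}$ samples. Facet counting needs at least $n-1$ zero-samples per source. For exact full-rank mixtures and $L$ polynomial in $n$, it follows that $n+O(1)$ suffice when $N=O(n)$, and that $(1+o(1))n$ suffice up to $N=\exp(c\sqrt{n/\log n})$. A matching construction shows that this range is optimal up to the constant $c$. We also determine the order of the largest number of vertices on a nontrivial facet of a random 0/1-polytope, for $2n\le N\le\exp(n^{1-\varepsilon})$.

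**Index Terms**—Blind source separation, convex geometry, quantized sources, random 0/1-polytopes.

## I. INTRODUCTION

Blind source separation (BSS) is the recovery of signals from mixtures with unknown coefficients. For nonnegative sources, geometry can take the place of statistical independence. The methods in [2], [3] use instants at which only one source is active. The CG method [1] needs only instants at which one source is silent. These zero-samples lie on a facet of the convex hull of the normalized observations, and the method recognizes this facet by the number of samples that it covers.

The hull generally has many other facets, which we call spurious. The sufficient boundary sampling (SBS) condition of [1] postulates that all of them cover fewer samples than the true ones. The facet-based conditions of [4] contain a similar postulate. Points in general position put exactly $n-1$ samples on a facet, which suggests that about $n$ zero-samples per source should be enough.

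However, the image experiments in [1] mix digital sources, which are far from general position. For independent fair bits, the hyperplane $s_1=s_2$ contains about $N/2$ samples. Even a hyperplane involving all sources can contain on the order of $N/\sqrt n$. This raises the question studied here: *does a small number of zero-samples still suffice when the sources are quantized?*

Existing identifiability results do not settle this. The deterministic theory in [5] requires a zero in every sample. With one zero per sample, it uses on the order of $n^2$ samples in general position per hyperplane. The uniqueness theorem in [6] concerns sparse, symmetrically distributed sources and on the order of $n\log n$ samples or more.

The closest geometric result that we know is that a random 0/1-polytope in $\mathbb R^n$ with at most $(1+c)n$ vertices is simplicial with high probability [7, Prop. 17]. It follows from the singularity bound of [8] by a union bound. Sharp singularity bounds are now available [9], [10], but at $N=2n$ the number of square submatrices already overwhelms them. For larger $N$, there are results on the number of facets [11], [12] and on low-dimensional faces [13]. We know of no earlier bound near $n$ for the number of points on every nontrivial facet.

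In this paper we obtain such a bound for sources whose entries are conditionally independent, with comparable probabilities at adjacent levels. Facets involving few sources are handled by rounding their normals. For the other facets we use the comparison with lazy random vectors due to Kahn, Komlós and Szemerédi [8], in the form developed by Tao and Vu [14] from ideas of Halász [15]. For $N=O(n)$, this part is close to what their method gives directly.

Larger $N$ needs a new ingredient, since the bound is false for hyperplanes that do not support the hull. We bound the probability of lying *on* a hyperplane by an arithmetic factor times the probability of lying *beyond* it, up to a small additive term. Local tail bounds of a related kind, without the arithmetic factor, appear in [16].

Section II sets up the model. Section III bounds the spurious facets and derives source identifiability. Section IV works out examples, and Section V concludes. The matching lower bound is proved in Appendix A.

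Our notation is as follows.

| Symbol | Meaning |
|---|---|
| $\mathbf s_t,\ s_{it}$ | Column $t$ and entry $(i,t)$ of $\mathbf S$ |
| $\mathbf e_i,\ \mathbf 1$ | Coordinate vector, all-one vector |
| $\Omega$ | Convex hull of the normalized observations |
| $z_i$ | Number of nonzero columns of $\mathbf S$ with $s_{it}=0$ |
| $h$ | $\log(2N/n)$, with natural logarithm |
| w.h.p. | With probability tending to one as $n\to\infty$ |

## II. PROBLEM FORMULATION

We observe the exact mixtures
$$\mathbf X=\mathbf A\mathbf S,\tag{1}$$
where $\mathbf A\in\mathbb R^{n\times n}$, $\mathbf S\in\mathbb R^{n\times N}$ and $N\ge n\ge2$. We make three assumptions.

**A-1)** Source $i$ takes values in $\{0,1,\dots,L_i\}$, where $1\le L_i\le L$.

**A-2)** Given some latent variable, the entries of $\mathbf S$ are independent, and for a constant $\Gamma\ge1$ their conditional laws satisfy
$$\Gamma^{-1}\le\frac{\Pr(s_{it}=k+1)}{\Pr(s_{it}=k)}\le\Gamma,\qquad 0\le k<L_i .$$

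**A-3)** $\mathbf A$ is nonnegative and invertible.

The laws in A-2) may differ from entry to entry. The latent variable may be an entire matrix of clean signals, so the sources may be strongly dependent (Example 1). Zeros may be very rare (Example 4). Our upper bounds are uniform in the latent variable, so we condition on it and treat the entries as independent.

As in [1], zero columns are discarded, and $\Omega$ is the convex hull of the points $\mathbf x_t/\mathbf 1^T\mathbf x_t$. Samples are counted with multiplicity.

We use the following observation of Odlyzko [17]. If a random vector in $\mathbb R^a$ has independent coordinates whose atoms have mass at most $\beta$, then it lies in a given $v$-dimensional subspace with probability at most $\beta^{a-v}$. Indeed, on that subspace some $v$ coordinates determine the others. Applying this to successive rows gives
$$\Pr(\mathbf 1^T\text{ and the rows of }\mathbf S\text{ are linearly dependent})\le n\Big(\frac{\Gamma}{1+\Gamma}\Big)^{N-n}.\tag{2}$$

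## III. FACET COUNTING FOR QUANTIZED SOURCES

### A. True and spurious facets

Suppose that $\mathbf S$ has rank $n$. By A-3), $\Omega$ is a cross-section of the image under $\mathbf A$ of the cone generated by $\mathbf s_1,\dots,\mathbf s_N$. Hence the facets of $\Omega$ correspond to those of this cone and cover the same samples. Each has an inner normal $\mathbf q$, with $\mathbf q^T\mathbf s_t\ge0$ for all $t$.

*Definition 1:* A facet is *true* if $\mathbf q$ is a positive multiple of some $\mathbf e_i$, and *spurious* otherwise. Let $F$ be the largest number of samples on a spurious facet. Set $F=0$ if there is no such facet or if $\mathbf S$ has rank below $n$.

A spurious normal has a negative entry. Otherwise two coordinates would vanish on all samples of the facet, and these samples could not span a hyperplane.

The SBS condition says that $\mathbf S$ has rank $n$, that all $n$ true facets exist, and that each covers more samples than every spurious facet. In particular, it requires $z_i\ge n-1$ for all $i$.

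*Lemma 1:* Let $\mathbf S$ have rank $n$, and let $\mathbf v^T\mathbf s_t\ge0$ for all $t$. If $\mathbf v$ is not a nonnegative combination of normals of true facets, then some spurious facet covers all samples with $\mathbf v^T\mathbf s_t=0$. Consequently, the $i$th true facet exists whenever $z_i>F$, and SBS holds if and only if $\min_i z_i>F$.

*Proof:* The facet normals generate the dual cone, so $\mathbf v$ is a positive combination of some of them. One of these is spurious, and each vanishes on every sample on which $\mathbf v$ vanishes. For the last assertions, take $\mathbf v=\mathbf e_i$. ■

We also treat the polytope $\operatorname{conv}(\mathbf s_1,\dots,\mathbf s_N)$, which lies in the box $\mathcal B=\prod_i[0,L_i]$. Call one of its facets *nontrivial* if it is not contained in a facet of $\mathcal B$. Let $F'$ be the largest number of samples on a nontrivial facet. Set $F'=0$ if there is none or if the polytope is not full-dimensional.

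*Definition 2:* Put $\mathbf s_0=\mathbf 0$. A halfspace $H=\{\mathbf x:\mathbf q^T\mathbf x\ge b\}$ is *admissible* if it contains $\mathbf s_1,\dots,\mathbf s_N$, does not contain $\mathcal B$, and its boundary $\partial H$ is the affine hull of some of $\mathbf s_0,\dots,\mathbf s_N$. Its *width* is the number of nonzero entries of $\mathbf q$. Its *population* is the number of $t\ge1$ with $\mathbf s_t\in\partial H$.

Spurious facets and nontrivial facets both give admissible halfspaces. It therefore suffices to bound the populations of admissible halfspaces. The next lemma is used for both small and large widths.

*Lemma 2:* Let $G,D$ be disjoint sets, and let $a>0$ and $\eta\ge0$ satisfy
$$\Pr(\mathbf s_t\in G)\le a\big(\Pr(\mathbf s_t\in D)+\eta\big)\quad\text{for all }t\ge1 .$$
For any fixed subset of the samples, the probability that none lies in $D$ and at least $m$ lie in $G$ is at most $e^{N\eta}\big(a/(1+a)\big)^m$.

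*Proof:* Give a sample the weight $1+1/a$ on $G$, $0$ on $D$, and $1$ elsewhere. Each weight has mean at most $1+\eta$. Apply Markov's inequality to the product of the weights. ■

### B. Narrow facets

For an integer $1\le r\le n$ and $u\ge0$, define
$$K(r,u)=(\Gamma r+1)\big(r\log(6nr^2L^2)+u\big).\tag{3}$$

*Proposition 1:* With probability at least $1-e^{-u}$, every admissible halfspace of width at most $r$ has population less than $K(r,u)$.

*Proof:* Let $T$ be the support of $\mathbf q$. For $i\in T$, put $y_i=x_i$ if $q_i>0$ and $y_i=L_i-x_i$ if $q_i<0$. Since $H$ does not contain $\mathcal B$, it can be written as $\sum_{i\in T}w_iy_i\ge1$ with all $w_i>0$.

If $w_i\le1$, let $\hat w_i$ be $w_i$ rounded up to a multiple of $1/(2r^2L^2)$. If $w_i>1$, let $\hat w_i=2$. Define two sets of integer points of $\mathcal B$:
$$G=\Big\{1\le\sum_{i\in T}\hat w_iy_i\le1+\frac1{2rL}\Big\},\qquad D=\Big\{\sum_{i\in T}\hat w_iy_i<1\Big\}.$$
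An integer point of $\mathcal B$ in $\partial H$ or in $D$ has $y_i=0$ whenever $w_i>1$. Also $\sum_{i\in T}y_i\le rL$. It follows that $G$ contains every sample on $\partial H$, and that $D$ is disjoint from $H$.

Every point of $G$ has a coordinate $i\in T$ with $y_i\ge1$ and $\hat w_i\ge1/(rL)$. Decreasing this $y_i$ by one moves the point into $D$. The resulting map is at most $r$-to-one and changes one entry by one level. By A-2),
$$\Pr(\mathbf s_t\in G)\le\Gamma r\Pr(\mathbf s_t\in D).$$

The pair $(G,D)$ is specified by a list of $r$ triples consisting of an index, a sign and a rounded weight, with repetitions allowed. So there are at most $(2n(2r^2L^2+1))^r\le(6nr^2L^2)^r$ pairs. For each pair, Lemma 2 with $\eta=0$ bounds the probability of no sample in $D$ and at least $m$ in $G$ by $e^{-m/(\Gamma r+1)}$. Take $m=K(r,u)$ and sum over the pairs. ■

### C. Wide facets

Let $M$ be the least even integer with $2^M\ge2N/n$, so that $2\le M\le5h$. Set
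$$d=2^{13},\qquad \tau=\frac1{4\Gamma M},\qquad \mu=\frac{\tau}{4d^2}=\frac{2^{-30}}{\Gamma M},\qquad R=2^{35}\Gamma M .$$
An admissible halfspace is spanned by integer points, so we may take $\mathbf q\in\mathbb Z^n$ and $b\in\mathbb Z$.

Fix such a pair $(\mathbf q,b)$ and one column $\mathbf s$ of $\mathbf S$. Put $Z=\mathbf q^T\mathbf s-b$ and
$$f(\xi)=\sum_{i=1}^n\sin^2(\pi q_i\xi),\qquad I(\lambda)=\int_0^1e^{-\lambda f(\xi)}\,d\xi .$$

*Lemma 3:* We have $\Pr(Z=0)\le I(\tau)\big(32\Pr(Z\le0)+2^{-M}\big)$.

*Proof:* Partition the sources into blocks $B_1,\dots,B_M$, some possibly empty. Let $U_\ell=\sum_{i\in B_\ell}q_is_i$. Let $\rho_\ell$ be the largest mass of an atom of $U_\ell$, and let $\bar\rho$ be the average of the $\rho_\ell$.

Let $c_\ell$ be the least value with $\Pr(U_\ell\le c_\ell)\ge1/16$. Call block $\ell$ *high* if $U_\ell\ge c_\ell$ and *low* otherwise. A block is low with probability less than $1/16$.

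If $Z=0$ and block $\ell$ is high, then $Z-U_\ell\le-c_\ell$. Since $Z-U_\ell$ is independent of $U_\ell$,
$$\Pr(Z=0,\ \ell\text{ high})\le\rho_\ell\Pr(Z-U_\ell\le-c_\ell)\le16\rho_\ell\Pr(Z\le0).$$
Summing over $\ell$ and dividing by $M/2$, the probability that $Z=0$ with at least $M/2$ high blocks is at most $32\bar\rho\Pr(Z\le0)$.

Now fix $\ell$ with $\rho_\ell\le\bar\rho$. If fewer than $M/2$ blocks are high, then at least $M/2$ blocks other than $\ell$ are low. This has probability at most $2^M16^{-M/2}=2^{-M}$. Given all blocks other than $\ell$, the event $Z=0$ has probability at most $\rho_\ell$. Therefore
$$\Pr(Z=0)\le\bar\rho\,\big(32\Pr(Z\le0)+2^{-M}\big).\tag{4}$$

It remains to choose the partition. Write $p_k=\Pr(s_i=k)$. For each $k<L_i$, split off from this law a piece of mass $\min(p_k,p_{k+1})$, divided equally between levels $k$ and $k+1$. The remainder is nonnegative, and the pieces have total mass at least $1/(1+\Gamma)$. Hence the characteristic function $\phi_i$ of $q_is_i$, at frequency $2\pi\xi$, satisfies
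$$|\phi_i|\le1-\frac{1-|\cos\pi q_i\xi|}{1+\Gamma}\le1-\frac{\sin^2\pi q_i\xi}{4\Gamma}.$$
Fourier inversion gives $\rho_\ell\le\int_0^1\prod_{i\in B_\ell}|\phi_i|\,d\xi$. Assign each source independently to a uniformly random block. Then
$$\mathbb E\bar\rho\le\int_0^1\prod_{i=1}^n\big(1-\tau\sin^2\pi q_i\xi\big)\,d\xi\le I(\tau).$$
Averaging (4) proves the lemma. ■

Let $\mathbf g\in\{-1,0,1\}^n$ be a *lazy* vector. Its entries are independent, and each equals $1$ or $-1$ with probability $\mu/2$ apiece. Put $\alpha(\mathbf q)=\Pr(\mathbf q^T\mathbf g=0)>0$.

*Lemma 4:* If $\mathbf q$ has at least $R$ nonzero entries, then
$$\Pr(Z=0)\le\frac{\alpha(\mathbf q)}{64}\big(\Pr(Z<0)+2^{-M}\big).\tag{5}$$

*Proof:* We follow the level-set argument of [8], [14], [15]. Let $r\ge R$ be the number of nonzero entries, and let $E_v=\{\xi\in\mathbb R/\mathbb Z:f(\xi)\le v\}$. Writing $|E_v|$ for Lebesgue measure, we have
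$$I(\lambda)=\int_0^\infty\lambda e^{-\lambda v}|E_v|\,dv.\tag{6}$$

The function $\sqrt f$ is subadditive, so the $d$-fold sumset of $E_v$ lies in $E_{d^2v}$. Nonempty closed subsets of the circle satisfy $|E+E'|\ge\min(1,|E|+|E'|)$ [18]. Thus $|E_{d^2v}|\ge\min(1,d|E_v|)$.

The mean of $f$ is $r/2$, so $|E_{d^2v}|<1$ for $v<v_0:=r/(2d^2)$. For these $v$ we get $|E_v|\le|E_{d^2v}|/d$. By (6), they contribute at most $I(\tau/d^2)/d$ to $I(\tau)$.

For $v\ge v_0$ we have $\tau v/2\ge32$, and hence
$$\tau e^{-\tau v}\le d^2e^{-32}\,\frac{\tau}{d^2}e^{-\tau v/d^2}\le\frac1d\,\frac{\tau}{d^2}e^{-\tau v/d^2}.$$
These $v$ also contribute at most $I(\tau/d^2)/d$. So $I(\tau)\le(2/d)I(4\mu)$.

Since $1-x\ge e^{-2x}$ on $[0,1/2]$,
$$\alpha(\mathbf q)=\int_0^1\prod_{i=1}^n(1-2\mu\sin^2\pi q_i\xi)\,d\xi\ge I(4\mu).$$
Lemma 3 now gives
$$\Pr(Z=0)\le\frac{\alpha(\mathbf q)}{128}\big(\Pr(Z=0)+\Pr(Z<0)+2^{-M}\big).$$
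Rearranging and using $\alpha(\mathbf q)\le1$ yields (5). ■

We next sum over all wide halfspaces. When $\alpha$ is large, lazy vectors supply most directions of the hyperplane, so few samples are needed to specify it. When $\alpha$ is small, each additional sample on it is very unlikely.

*Proposition 2:* Let $k=\lceil2^{32}\Gamma M^2\rceil$. With probability at least $1-e^{-n}$, every admissible halfspace of width at least $R$ has population less than $n+k$.

*Proof:* Fix one of the countably many halfspaces $H$ with integer coefficients and width at least $R$, and write $\alpha=\alpha(\mathbf q)$. Let $\mathcal E_H$ be the event that $H$ is admissible with population at least $n+k$.

Let $j=j(H)$ be the least integer in $\{1,\dots,n-1\}$ with $(1-\mu)^{j+1}\le\alpha/2$, and let $j=n$ if there is none. By minimality, or trivially if $j=1$,
$$\alpha\le2(1-\mu)^j\le2e^{-\mu j}.\tag{7}$$

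Take lazy vectors $\mathbf g_1,\dots,\mathbf g_{n-j}$, independent of each other and of $\mathbf S$. By Odlyzko's observation, each lies in the span of its predecessors with conditional probability at most $(1-\mu)^{j+1}\le\alpha/2$. So with probability at least $(\alpha/2)^{n-j}$, they are linearly independent and all orthogonal to $\mathbf q$. For $j=n$ this statement is vacuous.

Suppose that this event and $\mathcal E_H$ both occur. Modulo the span of the lazy vectors, $\partial H$ has dimension $j-1$. Hence some $J\subseteq\{0,\dots,N\}$ with $|J|=j$ satisfies
$$V_J:=\operatorname{aff}\{\mathbf s_t:t\in J\}+\operatorname{span}(\mathbf g_1,\dots,\mathbf g_{n-j})=\partial H .$$
Moreover, the samples outside $J$ all lie in $H$, and at least $n+k-j$ of them lie on $\partial H$.

For fixed $J$, this last event is independent of $V_J$. By Lemmas 2 and 4 and $N2^{-M}\le n$, its probability is at most $e^n(\alpha/64)^{n+k-j}$. Therefore
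$$\Pr(\mathcal E_H)\Big(\frac\alpha2\Big)^{n-j}\le e^n\Big(\frac\alpha{64}\Big)^{n+k-j}\sum_{|J|=j}\Pr(V_J=\partial H).$$
Using (7) and $32^{-k}\le1/2$, we obtain
$$\Pr(\mathcal E_H)\le\tfrac12\,e^n\,32^{\,j-n}e^{-\mu jk}\sum_{|J|=j}\Pr(V_J=\partial H).$$

For each $J$, the probabilities $\Pr(V_J=\partial H)$ sum to at most $2$ over all $H$, because a hyperplane bounds two halfspaces. The number of sets $J$ is $\binom{N+1}{j}\le(2^Mn)^j/j!$. Thus
$$\sum_H\Pr(\mathcal E_H)\le e^n32^{-n}\sum_{j=1}^n\frac{n^j}{j!}\big(32\cdot2^Me^{-\mu k}\big)^j .$$
Since $\mu k\ge4M$ and $M\ge2$, the expression in parentheses is less than one. The total is at most $e^{2n}32^{-n}\le e^{-n}$. ■

### D. Source identifiability and sharpness

*Theorem 1:* Under A-1) to A-3), the following hold for every $u\ge0$, where $C$ is an absolute constant.

(i) With probability at least $1-e^{-u}$, we have $\max(F,F')<K(n,u)$. This bound does not depend on $N$.

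(ii) With probability at least $1-e^{-u}-e^{-n}$,
$$\max(F,F')<\max\big\{\,n+C\Gamma h^2,\ \ C\Gamma^2h\,(\Gamma h\log(nL)+u)\big\}.\tag{8}$$

*Proof:* Part (i) is Proposition 1 with $r=n$. For (ii), apply Proposition 1 with $r=\min(n,\lfloor R\rfloor)$, and Proposition 2 to all larger widths. Then use $M\le5h$, $r=O(\Gamma h)$ and $\log(6nr^2L^2)=O(\log(nL))$. ■

*Corollary 1:* Fix $\Gamma$ and $a$, and assume A-1) to A-3) with $L\le n^a$. There is $c=c(\Gamma,a)>0$ such that, if $h\le c\sqrt{n/\log n}$, then w.h.p.
$$\max(F,F')<n+C\Gamma h^2=(1+o(1))n .$$
For $N=O(n)$ this bound is $n+O(1)$.

*Proof:* Take $u=h\log n$. For small $c$, the second term in (8) is at most $n$. ■

These bounds also allow sources to be extracted when others have too few zeros. Let $K$ be either bound in Theorem 1. The procedure below is that of [1], with a threshold in place of the choice of the $n$ most populated facets.

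- Step 1: Normalize the nonzero columns of $\mathbf X$ and compute the facets of $\Omega$.
- Step 2: Keep the facets that cover at least $K$ samples.
- Step 3: For each kept facet, find $\mathbf w$ orthogonal to its samples with $\mathbf w^T\mathbf X\mathbf 1=1$, and output $\mathbf w^T\mathbf X$.

*Theorem 2:* Under A-1) to A-3), the following holds with the probability given in the corresponding part of Theorem 1. If $\mathbf X$ has rank $n$, the outputs are, up to positive scaling, exactly the sources with $z_i\ge K$. If in addition every $z_i\ge K$, then SBS holds and the algorithm of [1] recovers all sources.

*Proof:* On the event $F<K$, no spurious facet is kept. By Lemma 1, the $i$th true facet exists and is kept exactly when $z_i\ge K$. Its vector $\mathbf w$ makes $\mathbf A^T\mathbf w$ a positive multiple of $\mathbf e_i$. If every $z_i\ge K$, the true facets are the $n$ most populated ones. ■

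The second term in (8) cannot be improved in general.

*Theorem 3:* Fix $0<\varepsilon\le1/3$, let $n^{\varepsilon}\le\log N\le n^{1-\varepsilon}$, and put
$$Q=\frac{\varepsilon}{32}(\log N)^2\log n .$$
Assume A-1) to A-3) with independent entries and $\Gamma=2$, and let the first $n-1$ sources be fair bits. Then w.h.p. $F\ge Q$ and $F'\ge Q$. Moreover, the last source can be chosen with $L\le n$ so that, w.h.p., every source has at least $Q/7$ zero-samples and SBS fails.

*Proof:* This is given in Appendix A. ■

In this range of $N$, for fixed $\Gamma\ge2$ and $L\le n$, the number of zero-samples per source needed to guarantee SBS w.h.p. throughout the model therefore has order $n+(\log N)^2\log n$.

## IV. EXAMPLES

The following examples are analytical consequences of Section III. No simulations were run.

*Example 1 (correlated digital images):* Start from any matrix with entries in $\{0,\dots,L\}$, for instance shifted copies of one image. Form $\mathbf S$ by adding independent noise that equals $k\in\mathbb Z$ with probability $2^{-|k|}/3$, and clipping to $[0,L]$. Before clipping, adjacent probabilities differ by a factor of two. Clipping doubles the masses at $0$ and $L$. So A-2) holds with $\Gamma=4$.

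For three 8-bit sources, (3) gives $K(3,\log100)<691$. With probability at least $0.99$, every facet covering 691 samples or more is therefore true, whatever the content and size of the images.

*Example 2 (the critical record length):* Let all entries be independent with one fixed law of full support on $\{0,\dots,L\}$, and let $p$ be the probability of zero. Fix $x\in\mathbb R$ and take
$$N=\Big\lfloor\frac{n+y_n\sqrt{(1-p)n}}{p}\Big\rfloor,\qquad y_n=\sqrt{2\log n}+\frac{x-\frac12\log(4\pi\log n)}{\sqrt{2\log n}} .$$
Then
$$\Pr(\text{SBS holds})\to\exp(-e^{-x}).$$

To see this, note that w.h.p. there is no zero column, and that $\mathbf S$ has rank $n$ w.h.p. by (2). Outside an event of probability $o(1)$, Corollary 1 and Lemma 1 place SBS between the events $\min_iz_i\ge n+C'$ and $\min_iz_i\ge n-1$, for a constant $C'$. The numbers of zeros in the rows are independent $\mathrm{Bin}(N,p)$ variables. Binomial tails are asymptotic to normal tails at $o(N^{1/6})$ standard deviations [19, Ch. VII]. Hence $n\Pr(\mathrm{Bin}(N,p)\le n+k)\to e^{-x}$ for each fixed integer $k$, and both events have the stated limiting probability. The threshold and its window depend on the quantizer only through $p$.

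*Example 3 (random 0/1-polytopes):* Take $N$ independent uniform points of $\{0,1\}^n$, with $2n\le N\le\exp(n^{1-\varepsilon})$ and fixed $0<\varepsilon\le1/3$. W.h.p. the points are distinct, so $F'$ counts vertices. By (2) their hull is full-dimensional w.h.p., and it is not the cube, so $F'\ge n$. Theorems 1 and 3 now give, w.h.p.,
$$F'=\Theta_\varepsilon\big(n+(\log N)^2\log n\big).$$
Here the term $n$ dominates when $\log N<n^\varepsilon$. For $\log N\le c\sqrt{n/\log n}$, every nontrivial facet has only $O(h^2)$ more vertices than a simplex. If instead $\log N/\sqrt{n/\log n}\to\infty$, then $F'/n\to\infty$ in probability.

*Example 4 (why the hull matters):* Let $N=n^3$, and let all entries be independent with $\Pr(s_{it}=k)=2^k/(2^{L+1}-1)$. Take the least $L$ for which a source has at most $6n$ zeros in expectation. This expectation is then at least $2n$, and $L=O(\log n)$. By Chernoff's bound, (2), Corollary 1 and Lemma 1, SBS holds w.h.p.

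On the other hand, two sources agree at each instant with probability at least $1/3$. Their difference has on the order of $n^3$ zeros, while each source has $O(n)$. Maximizing the number of zeros over all hyperplanes thus fails, whereas maximizing over facets succeeds.

## V. CONCLUSION

We have shown that facet counting tolerates quantized sources under A-1) to A-3). For fixed $\Gamma$, polynomially many levels and full-rank data, $(1+o(1))n$ zero-samples per source suffice w.h.p. until $\log N$ reaches the order $\sqrt{n/\log n}$. Beyond that scale, lattice effects can create spurious facets with far more samples.

The constant in Theorem 1(ii) is very large, so that part is asymptotic, while part (i) is usable for small $n$. The results concern exact mixtures and do not reduce the cost of computing the hull. We do not know whether the additive term $O(h^2)$ in Corollary 1 can be removed.

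## APPENDIX A
## PROOF OF THEOREM 3

W.h.p. there is no zero column, and by (2) both the cone and the polytope generated by the samples are full-dimensional.

Let $r$ be the least integer for which
$$m:=N2^{-r-1}\le\frac{\varepsilon}{8}\log N\log n .$$
Then $m>(\varepsilon/16)\log N\log n$. For large $n$, we also have $\log N\le r\le2\log N$.

For each $r$-element set $T\subseteq\{2,\dots,n-1\}$, consider the inequality
$$\sum_{i\in T}x_i-x_1\ge0.\tag{9}$$
A sample violates it with probability $\theta=2^{-r-1}$ and satisfies it with equality with probability $(r+1)\theta$.

First, let $W$ count the sets $T$ for which no sample violates (9). We use a second moment computation like that for dominating sets of random graphs [20]. If $|T\cap T'|=j$, both sets are counted with probability
$$(1-2\theta+\theta2^{j-r})^N\le(1-\theta)^{2N}\exp(2m\,2^{j-r}).$$
Two independent uniform sets overlap in at least $r/2$ elements with probability at most $2^r(r/(n-2))^{r/2}$. For large $n$, we have $4r/(n-2)\le n^{-3\varepsilon/4}$. Therefore
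$$\frac{\mathbb EW^2}{(\mathbb EW)^2}\le\exp(2m\,2^{-r/2})+\exp\Big(2m-\frac{3\varepsilon}{8}\log N\log n\Big)=1+o(1).$$
So $W>0$ w.h.p.

Second, for each $T$ the number of samples with equality in (9) is binomial with mean $(r+1)m$. By Chernoff's bound, the probability that this number is below $rm/2$ for some $T$ is at most $n^re^{-rm/8}=o(1)$. Since $rm/2\ge Q$, w.h.p. some inequality (9) holds for all samples, with equality for at least $Q$ of them.

Its normal has a negative entry, so Lemma 1 gives $F\ge Q$. For the polytope, (9) is a nonnegative combination of the inequalities of the facets containing the face that it defines. The point $\mathbf e_1\in\mathcal B$ violates (9), and hence violates one of those inequalities. The corresponding facet is nontrivial, so $F'\ge Q$.

Finally, give the last source the law $\Pr(s_{nt}=k)=2^k/(2^{L+1}-1)$ on $\{0,\dots,L\}$, with the least $L$ for which its expected number of zeros is at most $Q/2$. For large $n$ we have $L\le n$. Increasing $L$ by one divides this expectation by at most three, so it is at least $Q/6$. By Chernoff's bound, w.h.p. $Q/7\le z_n<Q$, and every other source has at least $N/3$ zero-samples. Then $z_n<F$, and SBS fails by Lemma 1. ■
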